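\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\set}{\mathcal{S}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\var}{\mathrm{Var}}

\title{Merging uncertainty sets built from partly shared data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The majority vote of $K$ dependent uncertainty sets, each with miscoverage $\alpha$, has miscoverage at most $2\alpha$. We generalize and sharpen this theorem by tracking how much data the sets have in common. Suppose that each set is an arbitrary black-box function of an unordered subset of an iid sample, and let $\rho$ be the average fraction of an agent's records that are held by at least half of the agents. We prove a nonasymptotic bound of the form $2\rho\alpha+o(\alpha)$ for every pattern of overlaps. The original theorem is the case $\rho=1$. The constant $2\rho$ is optimal, and when the sample sizes are equal, no pattern of overlaps permits a bound below $\rho\alpha$. For agents with public and private data we also give bounds that are useful at conventional levels, the exact worst case for many agents when $1/\rho$ is an integer, and the smallest valid symmetric merging rule. In that setting, if less than half of the data is public and $\alpha$ is small, a deterministic vote has full coverage $1-\alpha$ and is never larger than majority vote.
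\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Studies of the same quantity often reuse some of each other's observations. Hospitals enrol some of the same patients, and laboratories add a public sample to their own. The confidence sets that they report are then dependent, and whoever combines them may see neither the data nor the methods.

Formally, $K$ agents report random subsets $\setc_1,\dots,\setc_K$ of a space $\set$, and for a target $c$ and some $\alpha\in(0,1)$,
\begin{equation}\label{eq:coverage}
\pr(c\in\setc_k)\ge 1-\alpha,\qquad k=1,\dots,K.
\end{equation}
The majority vote set $\setc^M$ consists of the points that lie in more than half of the sets. The central result of \citet[Theorem 2.1]{gasparin2024} is that, whatever the dependence,
\begin{equation}\label{eq:old}
\pr(c\notin\setc^M)\le 2\alpha .
\end{equation}
Their motivating example is a group of agents with some public and some private data. However, \eqref{eq:old} is the same whether the agents share one record or all of them. For independent sets, the error is of much smaller order than $\alpha$. This paper determines what happens between the two extremes.

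There is an obstacle. If the agents can recognize a public record, they can use that single record to coordinate their errors, and \eqref{eq:old} is again tight. We show that this obstacle disappears when each agent ignores the order of its records. For iid records,
\begin{equation}\label{eq:new}
\pr(c\notin\setc^M)\le 2\rho\alpha+o(\alpha)\qquad\text{as }\alpha\to0,
\end{equation}
where $\rho\in[0,1]$ is the average fraction of an agent's records that are held by at least half of the agents. The remainder is explicit and does not depend on the procedures or on the distribution of the data. We need no smoothness, stability or asymptotic normality, and any procedure can be made to ignore order by shuffling its input.

Every collection satisfying \eqref{eq:coverage} fits our model with $\rho=1$, and our bound then reduces to \eqref{eq:old}. No improvement is possible in that case. The gain comes when $\rho<1$.

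Section~\ref{sec:main} proves \eqref{eq:new}, shows that it is sharp, and studies public and private data in detail. Section~\ref{sec:same} treats agents that run the same procedure, and point estimators. Longer proofs are in Appendix~\ref{sec:proofs}.

\section{Majority vote with shared data: model, guarantees and tightness}\label{sec:main}

The bound \eqref{eq:old} goes back to \citet{kuncheva2003}, \citet{cherubin2019} and \citet{solari2022}, and it is dual to the rule of \citet{ruger1978} for p-values. Later work has kept the model of arbitrary dependence. \citet{qin2024} show that, in that model, admissible deterministic rules are weighted votes. The level $1-\alpha$ can be restored by randomizing \citep{gasparin2024,rahw2026} or by recalibrating on additional data \citep[Section 10.5]{angelopoulos2024}. We use neither device.

Limited overlap has been exploited in two classical ways. If every record is held by few agents, then the inequality of \citet{finner1992} and the read-$k$ tail bound of \citet{gavinsky2015} apply; see \citet{hoeffding1963} and \citet{shah2013} for averages over subsamples. The read-$k$ bound gives no improvement on \eqref{eq:old} for small $\alpha$ once a single record is held by half of the agents. Alternatively, the variance bound of \citet{hoeffding1948} for symmetric statistics can be combined with Chebyshev's inequality. With a public fraction $\rho$, many agents and small $\alpha$, this gives about $4\rho\alpha$. That is twice the true worst case, and it is no better than \eqref{eq:old} for $\rho\ge1/2$.

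Our new tool is Lemma~\ref{lem:key}, an inequality for conditional expectations of symmetric functions. Its proof borrows the eigenvalue argument by which \citet{lovasz1979} proved the Erd\H{o}s--Ko--Rado theorem. It also uses Finner's inequality and a many-block version of the complementary pairs of \citet{shah2013}.

\subsection{The shared-data model}

Write $\phi_k=\ind\{c\notin\setc_k\}$, and say that agent $k$ \emph{misses} when $\phi_k=1$. Let $Z_1,\dots,Z_N$ be iid records. Agent $k$ holds the records indexed by a fixed nonempty set $I_k\subseteq\{1,\dots,N\}$ of size $n_k$. We call $(I_1,\dots,I_K)$ the \emph{design}. The agent may also use a private variable $\xi_k$, such as a random seed or further data of any kind. The variables $Z_1,\dots,Z_N,\xi_1,\dots,\xi_K$ are independent. We assume:
\begin{itemize}
\item[(S)] $\phi_k$ is a measurable function of $(Z_{I_k},\xi_k)$, and $\psi_k(z):=\Ev[\phi_k(z,\xi_k)]$ is a symmetric function of its $n_k$ arguments.
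\end{itemize}
For a fixed target, (S) holds whenever each procedure ignores the order of its sample. Any other procedure satisfies (S) once it is run on a private random shuffle of the sample, and shuffling does not change the distribution of $\setc_k$.

It is convenient to treat all voting thresholds together. For an integer $r\ge1$, let
\begin{equation}\label{eq:vote}
\setc^{(r)}:=\Big\{s\in\set:\sum_{k=1}^K\ind\{s\notin\setc_k\}<r\Big\},
\end{equation}
so that $\setc^M=\setc^{(\lceil K/2\rceil)}$. Markov's inequality gives $\pr(c\notin\setc^{(r)})\le K\alpha/r$, which is the sharp form of \eqref{eq:old}.

Fix $2\le r\le K$. Let $P$ be any set of indices that includes every record held by at least $r$ agents. The default choice is the smallest such set. Define
\[
\rho_k:=\frac{|I_k\cap P|}{n_k},\qquad \rho:=\frac1K\sum_{k=1}^K\rho_k .
\]
Let $\Delta$ be the smallest positive integer such that each record outside $P$ is held by at most $\Delta$ agents. Then $\Delta\le r-1$.

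The leading example is the \emph{public/private design}, in which all agents hold the records in $P$ and every other record belongs to one agent. Here $\Delta=1$ and $\rho_k=|P|/n_k$.

\subsection{The coverage guarantee}

For $x\in[0,1]$, define
\begin{equation}\label{eq:t}
t(x):=\begin{cases}(1-x)\sqrt\alpha, & x\le 1/2,\\ 2(1-x)\,\alpha^{(1-x)/2}, & x>1/2.\end{cases}
\end{equation}
Note that $t(1)=0$. Also, $t(x)\le 2(1-x)\alpha^{(1-x)/2}$ for all $x$, and maximizing this expression gives
\begin{equation}\label{eq:tunif}
t(x)\le \frac{4}{e\log(1/\alpha)} .
\end{equation}
The following lemma says that, above the small level $t(x)$, a fraction $x$ of the sample can account for at most a fraction $x$ of the errors.

\begin{lemma}\label{lem:key}
Let $Z_1,\dots,Z_n$ be iid, and let $\psi=\psi(Z_1,\dots,Z_n)$ be symmetric, with values in $[0,1]$ and $\Ev\psi\le\alpha$. For $0\le m\le n$, let $x=m/n$ and $p=\Ev[\psi\mid Z_1,\dots,Z_m]$. Then
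\[
\Ev\big[(p-t(x))_+\big]\le x\alpha .
\]
\end{lemma}

The proof is in Appendix~\ref{sec:proofs}. We will also use the inequality of \citet{finner1992}. If $f_1,\dots,f_L$ are nonnegative functions of independent variables, and each variable enters at most $D\ge1$ of the functions, then
\begin{equation}\label{eq:finner}
\Ev\prod_{j=1}^L f_j\le\prod_{j=1}^L\big(\Ev f_j^D\big)^{1/D}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\setc_1,\dots,\setc_K$ satisfy \eqref{eq:coverage} and \textup{(S)}, and let $2\le r\le K$. Set
\[
u:=\frac1r\sum_{k=1}^K t(\rho_k),\qquad \gamma:=\min\Big\{1,\frac r\Delta-1\Big\}>0,\qquad g(y):=\min\Big\{y+\frac\Delta r,\ e^2y^\gamma\Big\}.
\]
Then
\begin{equation}\label{eq:main}
\pr\big(c\notin\setc^{(r)}\big)\le\frac{K\alpha}{r}\,\min\{1,\ \rho+g(u)\}.
\end{equation}
In particular, for $K\ge3$ and $r=\lceil K/2\rceil$,
\begin{equation}\label{eq:main-poly}
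\pr\big(c\in\setc^M\big)\ge 1-2\rho\alpha-O(\alpha^{1+\delta}),
\end{equation}
where the implied constant is absolute and $\delta>0$ depends only on $\Delta/r$ and the $\rho_k$. If in addition $\Delta\le r/2$, then
\begin{equation}\label{eq:main-unif}
\pr\big(c\in\setc^M\big)\ge 1-2\alpha\Big(\rho+\frac{22}{\log(1/\alpha)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $S=\sum_k\phi_k$, so that $c\notin\setc^{(r)}$ exactly when $S\ge r$. Let $W=Z_P$, $p_k=\Ev[\phi_k\mid W]$ and $Y=r^{-1}\sum_kp_k$. By independence, $p_k=\Ev[\psi_k\mid Z_{I_k\cap P}]$. Hence \eqref{eq:coverage} and Lemma~\ref{lem:key} give
\begin{equation}\label{eq:Y}
\Ev Y\le\frac{K\alpha}r,\qquad
\Ev(Y-u)_+\le\frac1r\sum_{k=1}^K\Ev\big(p_k-t(\rho_k)\big)_+\le\frac{K\rho\alpha}{r}.
\end{equation}

Given $W$, the $\phi_k$ are functions of independent variables, each of which enters at most $\Delta$ of them. We bound $\pr(S\ge r\mid W)$ in three standard ways.

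First, Markov's inequality bounds it by $Y$.

Second, reveal the remaining variables one at a time. Each martingale increment of $S$ is a sum of increments of at most $\Delta$ of the $\phi_k$. By Cauchy--Schwarz, $\var(S\mid W)\le\Delta\sum_k\var(\phi_k\mid W)\le\Delta rY$. Therefore
\[
\pr(S\ge r\mid W)\le \Ev[S^2\mid W]/r^2\le Y(Y+\Delta/r).
\]

Third, suppose that $0<Y<1/e$, and apply \eqref{eq:finner} to $f_k=Y^{-\phi_k/\Delta}$. Since $\Ev[f_k^\Delta\mid W]\le\exp(p_k/Y)$,
\[
\pr(S\ge r\mid W)\le Y^{r/\Delta}\,\Ev\big[Y^{-S/\Delta}\mid W\big]\le(eY)^{r/\Delta}\le (eY)^{1+\gamma}\le e^2Y^{1+\gamma}.
\]
The final bound is trivial when $Y=0$ or $Y\ge1/e$.

Together, these give $\pr(S\ge r\mid W)\le Y\min\{1,g(Y)\}$. The function $g$ is nondecreasing and $g(y)/y$ is nonincreasing, so $\min\{y,u\}\,g(y)\le y\,g(u)$ for all $y\ge0$. Writing $y=(y-u)_++\min\{y,u\}$, we obtain
\[
y\min\{1,g(y)\}\le(y-u)_++y\,g(u).
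\]
Taking expectations and using \eqref{eq:Y} proves \eqref{eq:main}.

For majority vote, $K/r\le2$. If all $\rho_k=1$, then $g(u)=0$. Otherwise \eqref{eq:t} gives \eqref{eq:main-poly} with $\delta=\frac\gamma2\min\{1-\rho_k:\rho_k<1\}$. If $\Delta\le r/2$, then $\gamma=1$, and \eqref{eq:tunif} gives $g(u)\le e^2u\le 8e/\log(1/\alpha)$. This proves \eqref{eq:main-unif}.
\end{proof}

\begin{remark}[Arbitrary dependence is a special case]
Given any sets satisfying \eqref{eq:coverage}, with a fixed or random target, take $N=1$, $Z_1=(\phi_1,\dots,\phi_K)$ and $I_k=\{1\}$. Then (S) holds, $\rho=1$, and \eqref{eq:main} is the known bound $K\alpha/r$. Prediction sets with only marginal coverage enter the model in this way, because they all depend on one distinguished test point. The theorem does not improve their guarantee.
\end{remark}

\begin{remark}[Why is symmetry needed?]
Suppose that $Z_1$ is uniform on $[0,1]$ and is held by all agents, and that $\alpha\le r/K$. Agents who know which record is $Z_1$ can use it to arrange that, with probability $K\alpha/r$, a uniformly random group of $r$ agents miss, and that otherwise nobody does. The vote then has miscoverage $K\alpha/r$, however small $\rho$ is.
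\end{remark}

\subsection{How tight is the bound?}

The quantity $\rho$ determines the worst case up to a factor of two in every design with equal sample sizes. In the public/private design, the leading constant of Theorem~\ref{thm:main} is exact.

\begin{theorem}\label{thm:lower}
Let $n_1=\dots=n_K$ and $2\le r\le K$, and let $P$ be the set of records held by at least $r$ agents.
\begin{itemize}
\item[(a)] For every design there are sets satisfying \eqref{eq:coverage} and \textup{(S)} with $\pr(c\notin\setc^{(r)})\ge\rho\alpha$.
\item[(b)] For every public/private design and $\alpha\le r/K$, there are such sets with
\begin{equation}\label{eq:lower}
\pr\big(c\notin\setc^{(r)}\big)\ge 1-(1-\alpha)^{K\rho/r}.
\end{equation}
Consequently, the worst-case miscoverage in this design is $(K\rho/r+o(1))\alpha$ as $\alpha\to0$.
\end{itemize}
\end{theorem}

For majority vote, the constant in (b) is $2\rho$ when $K$ is even and $2\rho K/(K+1)$ when $K$ is odd.

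\begin{remark}[The logarithmic remainder is necessary]
Fix $\alpha<1/2$ and consider a public/private design with $n$ records per agent. Let an agent miss exactly when all of its records fall in a set of probability $\alpha^{1/n}$. All public records do so with probability $\alpha^\rho$, and the agents then miss independently with probability $\alpha^{1-\rho}$. If $\alpha^{1-\rho}>1/2$, the miscoverage of $\setc^M$ tends to $\alpha^\rho$ as $K\to\infty$. As $\rho$ decreases through rational values to $1-\log2/\log(1/\alpha)$, this limit tends to $2\alpha$. So the constant $22$ in \eqref{eq:main-unif} cannot be replaced by anything below $\log2$, and the order of that remainder is optimal.
\end{remark}

\subsection{Combining sets from public and private data}

The remainder in Theorem~\ref{thm:main} covers all designs, and it is conservative at levels such as $\alpha=0.05$. In the public/private design the agents are independent given the public data, which leads to a tighter bound. The aggregator needs only an upper bound on the public fractions.

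\begin{theorem}\label{thm:rec}
Assume \eqref{eq:coverage} and \textup{(S)} in a public/private design with $\rho_k\le\bar\rho\le1/2$ for all $k$, and let $2\le r\le K$. Define $b_1=K-r+1$ and
\[
b_j=\frac{K-r+j}{j}\,\min\bigg\{1,\ \frac{\bar\rho+\sqrt{\bar\rho^2+4(1-\bar\rho)\,\alpha\, b_{j-1}^2}}{2}\bigg\},\qquad j=2,\dots,r.
\]
Then $\pr(c\notin\setc^{(r)})\le b_r\alpha$. In particular, if $K\ge3$ is odd and $\bar\rho>0$,
\begin{equation}\label{eq:second}
\pr\big(c\notin\setc^M\big)\le\frac{2K}{K+1}\Big(\bar\rho\,\alpha+\frac{4(1-\bar\rho)}{\bar\rho}\,\alpha^2\Big).
\end{equation}
\end{theorem}

When all $\rho_k=\bar\rho$, the bounds \eqref{eq:lower} and \eqref{eq:second} agree up to $O(\alpha^2)$. Table~\ref{tab:bounds} evaluates the recursion in an example.

\begin{table}[ht]
\centering
\caption{Bounds on the worst-case miscoverage of majority vote for $K=11$ and $\alpha=0.05$. Upper bounds are rounded up and lower bounds are rounded down.}
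\label{tab:bounds}
\begin{tabular}{lccc}
\hline
Public fraction & $0.1$ & $0.25$ & $0.5$\\
\hline
Upper bound under arbitrary dependence & 0.092 & 0.092 & 0.092\\
Upper bound from Theorem~\ref{thm:rec} & 0.017 & 0.030 & 0.052\\
Lower bound \eqref{eq:lower} & 0.009 & 0.023 & 0.045\\
\hline
\end{tabular}
\end{table}

With many agents and an integer value of $1/\rho$, the worst case can be found exactly, without letting $\alpha$ tend to zero.

\begin{theorem}\label{thm:exact}
Let $b\ge2$ be an integer and $\alpha\le0.15$. Let $M_K$ be the supremum of $\pr(c\notin\setc^M)$ over all public/private designs with $K$ agents and $\rho_k=1/b$, and all sets satisfying \eqref{eq:coverage} and \textup{(S)}. As $K\to\infty$, $M_K$ converges to the smallest positive root $v$ of
\begin{equation}\label{eq:root}
1-(1-v)^b-\frac{bv}{2}=\alpha .
\end{equation}
\end{theorem}

When half of each sample is public, the limit is $(1-\sqrt{1-4\alpha})/2$. At $\alpha=0.05$ this is about $0.053$, whereas \eqref{eq:old} gives $0.1$.

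\subsection{Other thresholds and the smallest valid set}

The gain in coverage can be exchanged for a smaller set. Each point of $\setc^{(r)}$ lies in at least $K-r+1$ of the inputs. So, as in \citet[Theorem 2.8]{gasparin2024}, every measure $\nu$ satisfies
\[
\nu\big(\setc^{(r)}\big)\le\frac1{K-r+1}\sum_{k=1}^K\nu(\setc_k).
\]

\begin{corollary}\label{cor:full}
Fix a public/private design with $K\ge3$ and $\rho<1/2$, and let $r=\max\{2,\lfloor K\rho\rfloor+1\}$. Then $\setc^{(r)}\subseteq\setc^M$. Moreover, there is $\alpha_0>0$, depending only on $K$ and the $\rho_k$, such that $\pr(c\in\setc^{(r)})\ge1-\alpha$ whenever $\alpha\le\alpha_0$ and \eqref{eq:coverage} and \textup{(S)} hold.
\end{corollary}

\begin{proof}
We have $r\le\lceil K/2\rceil$ and $K\rho/r<1$. In \eqref{eq:main}, $g(u)\to0$ as $\alpha\to0$.
\end{proof}

For large $K$, the size of this set is at most about $1/(1-\rho)$ times the average input size, compared with the factor $2$ for majority vote. Thus both guarantees improve together, and the aggregator does not randomize. At a given level, one can take the smallest $r$ for which Theorem~\ref{thm:rec} returns $b_r\le1$. For example, with $K=11$, $\bar\rho=0.1$ and $\alpha=0.05$, requiring seven votes in place of six still gives miscoverage below $0.043$.

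No other deterministic rule that treats the agents alike does better. The next result is a counterpart, for small $\alpha$, of the admissibility result of \citet[Theorem 5]{qin2024}.

\begin{proposition}\label{prop:optimal}
Fix a public/private design with equal sample sizes and $\rho>0$, and let $\lambda>0$. Let $\mathcal F$ be a fixed map from $K$-tuples of sets to sets that is invariant under relabelling the agents. Suppose that, for every fixed target, its worst-case miscoverage under \eqref{eq:coverage} and \textup{(S)} is at most $(\lambda+o(1))\alpha$ as $\alpha\to0$. Then, on every input, the output of $\mathcal F$ contains $\setc^{(r)}$ with $r=\lceil K\rho/\lambda\rceil$.
\end{proposition}

If $2\le r\le K$, then $\setc^{(r)}$ itself has the required miscoverage by Theorem~\ref{thm:main}. It is therefore the smallest such rule.

\section{Repeated procedures and point estimators}\label{sec:same}

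The example behind \eqref{eq:lower} has different agents reacting to different records. If all agents run the same procedure, the constant is smaller. For $2\le r\le K$, let
\[
B(p):=\pr\big(\mathrm{Binom}(K,p)\ge r\big),\qquad \kappa:=\max_{0<p\le1}\frac{B(p)}p,\qquad \Lambda:=\frac{K(K-1)}{r(r-1)} .
\]
Markov's inequality gives $\kappa\le K/r$. For majority vote, $\kappa=9/8$ when $K=3$ and $\kappa\approx1.20$ when $K=5$, while $K/r$ equals $3/2$ and $5/3$.

\begin{theorem}\label{thm:same}
Assume \eqref{eq:coverage} and \textup{(S)} in a public/private design with equal sample sizes and $\psi_1=\dots=\psi_K$. Then
\[
\pr\big(c\notin\setc^{(r)}\big)\le\big(\kappa\rho+\Lambda\,t(\rho)\big)\alpha .
\]
For all sufficiently small $\alpha$, some procedure has $\pr(c\notin\setc^{(r)})\ge\kappa\rho\alpha$.
\end{theorem}

The case $\rho=1$ is elementary and does not need Lemma~\ref{lem:key}. It covers independent random splits of one data set, as in multi-split conformal prediction: take $Z_1$ to be the data together with the test point, and $\xi_k$ to be the $k$th split.

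Finally, our bounds sharpen the guarantee for medians of estimators in \citet[Theorem 3.1]{gasparin2024}.

\begin{corollary}
Let $K\ge3$, and let $\hat\theta_k=\hat\theta_k(Z_{I_k},\xi_k)$ be real estimators that ignore the order of their records and satisfy $\pr(|\hat\theta_k-\theta|>w)\le\alpha$. Then $\pr(|\hat\theta_{(\lceil K/2\rceil)}-\theta|>w)$ is at most the right side of \eqref{eq:main} with $r=\lceil K/2\rceil$.
\end{corollary}

\begin{proof}
If the median is more than $w$ from $\theta$, then so are at least $\lceil K/2\rceil$ of the estimators. Apply Theorem~\ref{thm:main} to the intervals $[\hat\theta_k-w,\hat\theta_k+w]$.
\end{proof}

\section{Summary}

For black-box procedures that ignore the order of an iid sample, the worst-case error of majority vote is governed by the fraction $\rho$ of the data that at least half of the agents hold. The guarantee $2\alpha$ improves to $2\rho\alpha+o(\alpha)$, and this constant is optimal. With public and private data, the gain is substantial at conventional levels, and it can be used to obtain a smaller set with full coverage.

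The results have limits. Theorem~\ref{thm:main} gains nothing when all data are shared or when the agents can tell public records from private ones. For a general design with equal sample sizes, we locate the leading constant only between $\rho$ and $2\rho$. Its exact value remains open.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

\bibitem[arXiv:2612.23955(2026)]{rahw2026}
Weighted confidence set via randomized allocation and honest weighting. arXiv:2612.23955, 2026.

\bibitem[Cherubin(2019)]{cherubin2019}
G.~Cherubin. Majority vote ensembles of conformal predictors. \emph{Machine Learning}, 108:475--488, 2019.

\bibitem[Finner(1992)]{finner1992}
H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{The Annals of Probability}, 20:1893--1901, 1992.

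\bibitem[Gasparin and Ramdas(2024)]{gasparin2024}
M.~Gasparin and A.~Ramdas. Merging uncertainty sets via majority vote. arXiv:2401.09379, 2024.

\bibitem[Gavinsky et~al.(2015)]{gavinsky2015}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47:99--108, 2015.

\bibitem[Hoeffding(1948)]{hoeffding1948}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{The Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kuncheva et~al.(2003)]{kuncheva2003}
L.~I. Kuncheva, C.~J. Whitaker, C.~A. Shipp, and R.~P.~W. Duin. Limits on the majority vote accuracy in classifier fusion. \emph{Pattern Analysis \& Applications}, 6:22--31, 2003.

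\bibitem[Lov\'asz(1979)]{lovasz1979}
L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory}, 25:1--7, 1979.

\bibitem[Qin et~al.(2024)]{qin2024}
S.~Qin, J.~He, Q.~Kuang, B.~Gang, and Y.~Xia. Data-light uncertainty set merging with admissibility. arXiv:2410.12201, 2024.

\bibitem[R\"uger(1978)]{ruger1978}
B.~R\"uger. Das maximale Signifikanzniveau des Tests ``Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren''. \emph{Metrika}, 25:171--178, 1978.

\bibitem[Shah and Samworth(2013)]{shah2013}
R.~D. Shah and R.~J. Samworth. Variable selection with error control: another look at stability selection. \emph{Journal of the Royal Statistical Society, Series B}, 75:55--80, 2013.

\bibitem[Solari and Djordjilovi\'c(2022)]{solari2022}
A.~Solari and V.~Djordjilovi\'c. Multi split conformal prediction. \emph{Statistics \& Probability Letters}, 184:109395, 2022.

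\end{thebibliography}

\appendix
\section{Proofs of the results}\label{sec:proofs}

We use the following fact about the Kneser graph \citep[proof of Theorem 13]{lovasz1979}. Let $1\le m\le n/2$, and give the $m$-subsets of $\{1,\dots,n\}$ the uniform distribution. For a function $f$ on these subsets, let $Tf(A)$ be the average of $f$ over the $m$-subsets disjoint from $A$. Then $T$ is self-adjoint, fixes the constants, and has least eigenvalue $-m/(n-m)$.

\begin{lemma}\label{lem:quad}
In the setting of Lemma~\ref{lem:key}, suppose that $x\le1/2$. Let $h=h(Z_1,\dots,Z_m)$ take values in $[0,1]$, and put $\beta=\Ev h$ and $a=\Ev[\psi h]/\alpha$. Then $0\le a\le1$ and
\begin{equation}\label{eq:quad}
a^2\le xa+(1-x)\beta^2/\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Clearly $0\le a\le1$. If $m=0$, then $h$ is constant and $a\le\beta$, which gives \eqref{eq:quad}. Let $m\ge1$. Symmetrizing $h$ changes neither $a$ nor $\beta$, so we may assume that $h$ is symmetric.

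Fix the data and let $f(A)=h(Z_A)$ for each $m$-subset $A$. Let $U$ be the average of $f$. Let $V=\langle f,Tf\rangle\ge0$ be the average of $f(A)f(A')$ over disjoint pairs. Splitting $f$ into its mean and its centered part, and using $\|f\|^2\le U$, we get
\[
V\ge U^2-\frac{x}{1-x}\big(\|f\|^2-U^2\big)\ge\frac{U^2-xU}{1-x}.
\]
Multiply by $(1-x)\psi$ and take expectations over the data. Symmetry of $\psi$ gives $\Ev[\psi U]=\alpha a$. Disjoint subsamples are independent, so $\Ev[\psi V]\le\Ev V=\beta^2$. Thus
\[
\Ev[\psi U^2]\le x\alpha a+(1-x)\beta^2 .
\]
Finally, Cauchy--Schwarz gives $(\alpha a)^2\le\Ev[\psi]\,\Ev[\psi U^2]\le\alpha\,\Ev[\psi U^2]$, and \eqref{eq:quad} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The case $x=1$ says that $\Ev p\le\alpha$. For $x<1$, let $h=\ind\{p>t(x)\}$ and $\beta=\Ev h$. The function $h$ is symmetric in $Z_1,\dots,Z_m$, and $\Ev(p-t(x))_+=\Ev[\psi h]-t(x)\beta$. It therefore suffices to prove
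\begin{equation}\label{eq:goal}
\Ev[\psi h]\le x\alpha+t(x)\beta .
\end{equation}

\emph{Case 1: $x\le1/2$.} Let $a=\Ev[\psi h]/\alpha$. If $a\le x$, there is nothing to prove. Otherwise, $a\le1$ gives $0<a-x\le(1-x)a$, and Lemma~\ref{lem:quad} yields
\[
(a-x)^2\le(1-x)\,a(a-x)\le(1-x)^2\beta^2/\alpha .
\]
Hence $\alpha a\le x\alpha+(1-x)\sqrt\alpha\,\beta$, which is \eqref{eq:goal}.

\emph{Case 2: $1/2<x<1$.} Let $\ell=\lceil 1/(2(1-x))\rceil$. Then $\ell\ge2$ and
\begin{equation}\label{eq:ell}
\tfrac12\le\ell(1-x)<\tfrac12+(1-x)<1 .
\end{equation}
Choose disjoint sets $D_1,\dots,D_\ell\subseteq\{1,\dots,n\}$, each of size $n-m$, and let $J$ be the complement of their union. By \eqref{eq:ell}, $x':=|J|/n=1-\ell(1-x)\le1/2$.

Let $h_j$ be $h$ evaluated on the $m$ records outside $D_j$. Since the $h_j$ are indicators, $\sum_jh_j\le\ell-1+\prod_jh_j$. By symmetry of $\psi$,
\begin{equation}\label{eq:blocks}
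\ell\,\Ev[\psi h]\le(\ell-1)\alpha+\Ev\Big[\psi\prod_{j=1}^\ell h_j\Big].
\end{equation}
Let $p'=\Ev[\psi\mid Z_J]$ and $q=\Ev[h_j\mid Z_J]$. The latter does not depend on $j$, and $\Ev q=\beta$. Each record outside $J$ enters exactly $\ell-1$ of the $h_j$. So \eqref{eq:finner}, applied conditionally on $Z_J$, gives $\Ev[\prod_jh_j\mid Z_J]\le q^{\ell/(\ell-1)}$. Therefore
\begin{align*}
\Ev\Big[\psi\prod_jh_j\,\Big|\,Z_J\Big]
&\le\min\big\{p',\,q^{\ell/(\ell-1)}\big\}\\
&\le(p'-\sqrt\alpha)_++\min\big\{\sqrt\alpha,\,q^{\ell/(\ell-1)}\big\}
\le(p'-\sqrt\alpha)_++\alpha^{1/(2\ell)}q .
\end{align*}
The last step bounds a minimum by the geometric mean with weights $1/\ell$ and $1-1/\ell$. Since $t(x')\le\sqrt\alpha$, Case 1 gives $\Ev(p'-\sqrt\alpha)_+\le x'\alpha$. Substituting in \eqref{eq:blocks} and using $\ell-1+x'=\ell x$, we find
\[
\Ev[\psi h]\le x\alpha+\ell^{-1}\alpha^{1/(2\ell)}\beta .
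\]
By \eqref{eq:ell}, $1-x<1/\ell\le2(1-x)$. So the coefficient of $\beta$ is at most $t(x)$, which proves \eqref{eq:goal}.
\end{proof}

In the lower-bound constructions below, an agent reports the empty set when it is to miss and $\set$ otherwise, unless stated differently.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n$ be the common sample size and $\varepsilon_0=1-(1-\alpha)^{1/n}\le\alpha$.

(a) Mark each record independently with probability $\varepsilon_0$, and let an agent miss exactly when it holds a marked record. Each agent misses with probability $\alpha$. If some record in $P$ is marked, then at least $r$ agents miss. Since $|P|/n\ge\rho$, this has probability
\[
1-(1-\alpha)^{|P|/n}\ge1-(1-\alpha)^\rho\ge\rho\alpha .
\]

(b) Mark each record with probability $\varepsilon=K\varepsilon_0/r\le1$, and give each marked record a label that is a uniformly random $r$-subset of the agents. Agent $k$ misses exactly when it holds a marked record whose label contains $k$. This has probability $1-(1-\varepsilon_0)^n=\alpha$. A marked public record makes at least $r$ agents miss. By Bernoulli's inequality, $1-\varepsilon\le(1-\varepsilon_0)^{K/r}$, so the miscoverage is at least
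\[
1-(1-\varepsilon)^{|P|}\ge1-(1-\alpha)^{K\rho/r}.
\]
The last claim follows by comparison with \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
For a set $A$ of agents, write $S_A=\sum_{k\in A}\phi_k$. We show by induction on $j$ that $\pr(S_A\ge j)\le b_j\alpha$ whenever $|A|=K-r+j$. For $j=1$ this is the union bound. For $j\ge2$,
\[
j\,\ind\{S_A\ge j\}\le\sum_{k\in A}\phi_k\ind\{S_{A\setminus\{k\}}\ge j-1\}.
\]
Let $W=Z_P$ and $h_k(W)=\pr(S_{A\setminus\{k\}}\ge j-1\mid W)$. By the induction hypothesis, $\Ev h_k\le b_{j-1}\alpha$. The agents are independent given $W$, so the $k$th summand has expectation $\Ev[\psi_kh_k]=:\alpha a_k$.

With $y=\alpha b_{j-1}^2$, Lemma~\ref{lem:quad} gives $a_k\le1$ and $a_k^2\le\rho_ka_k+(1-\rho_k)y$. This inequality remains true with $\bar\rho$ in place of $\rho_k$. Indeed, if $a_k\ge y$, its right side is nondecreasing in $\rho_k$; and if $a_k<y$, then $a_k^2\le a_k\le\bar\rho a_k+(1-\bar\rho)y$. Solving the quadratic inequality and summing over $k\in A$ completes the induction. The case $j=r$ is the first claim.

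For odd $K$ and $r=(K+1)/2$, we have $b_{r-1}\le(K-1)/(r-1)=2$. Since $(\bar\rho+\sqrt{\bar\rho^2+4z})/2\le\bar\rho+z/\bar\rho$ for $z\ge0$, \eqref{eq:second} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $F(v)$ be the left side of \eqref{eq:root}, and let $v_0=1-2^{-1/(b-1)}\le(\log2)/(b-1)$. Then $F(0)=0$, $F$ is strictly increasing on $[0,v_0]$, and
\[
F(v_0)=\tfrac12\big(1-(b-1)v_0\big)\ge\tfrac12(1-\log2)>0.15 .
\]
So the smallest positive root $v^*$ lies in $(0,v_0)$.

\emph{Upper bound.} Let $E=\{c\notin\setc^M\}$, $\beta=\pr(E)$, $W=Z_P$ and $h(W)=\pr(E\mid W)$. Let $\bar\phi$ be the average of the $\phi_k$ and $\bar p=\Ev[\bar\phi\mid W]$. Conditional independence gives $\Ev|\bar\phi-\bar p|\le\sqrt{\alpha/K}$. Since $\bar\phi\ge1/2$ on $E$,
\begin{equation}\label{eq:half}
\frac\beta2\le\Ev[\bar\phi\,\ind_E]\le\frac1K\sum_{k=1}^K\Ev[\psi_kh]+\sqrt{\alpha/K}.
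\end{equation}
Fix $\lambda\in[0,1]$ and put $v=\lambda\beta$. Following \citet{hoeffding1963}, split the sample of agent $k$ into $b$ blocks of size $|P|$, and let $h_j$ be $\lambda h$ evaluated on block $j$. The $h_j$ are independent, lie in $[0,1]$ and have mean $v$. Also,
\[
\psi_k\Big(\sum_jh_j-1\Big)\le\Big(\sum_jh_j-1\Big)_+\le\sum_jh_j-1+\prod_j(1-h_j).
\]
Taking expectations and using the symmetry of $\psi_k$ gives
\[
b\lambda\,\Ev[\psi_kh]\le\alpha+bv-1+(1-v)^b .
\]
Together with \eqref{eq:half}, this shows that $F(v)\le\alpha+b\sqrt{\alpha/K}$ for every $v\in[0,\beta]$. Taking $v=\min\{\beta,v_0\}$ proves that $\limsup_KM_K\le v^*$.

\emph{Lower bound.} Fix $v\in(0,v^*)$, and choose $\eta\in(0,1/2)$ with $F(v)+bv\eta\le\alpha$. Since $(1-v)^{b-1}\ge1/2$, there is $q\in[0,1]$ with $(1-q)(1-v)^{b-1}=1/2-\eta$. Give each agent one public and $b-1$ private records, and mark each record with probability $v$. An agent never misses if it holds no marked record, misses with probability $q$ (using its seed) if it holds one, and always misses if it holds two or more. Its miscoverage is
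\[
1-(1-v)^b-bv(1-v)^{b-1}(1-q)=F(v)+bv\eta\le\alpha .
\]
If the public record is marked, the agents miss independently with probability $1/2+\eta$. The law of large numbers gives $\liminf_KM_K\ge v$. Now let $v\uparrow v^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Suppose otherwise. Then there are sets $A_1,\dots,A_K$ and a point $s\notin\mathcal F(A_1,\dots,A_K)$ such that exactly $j<K\rho/\lambda$ of the $A_k$ exclude $s$. Choose a real number $j'$ with $j<j'<K\rho/\lambda$, and take the target $c=s$.

Let $n$ be the common sample size. For small $\alpha$, mark each record with probability $\varepsilon=K\alpha/(nj')$, and label each marked record with a uniformly random permutation $\sigma$ of the agents. An agent $k$ that holds exactly one marked record reports $A_{\sigma(k)}$. Otherwise it reports $\set$. Condition (S) holds, and each agent misses with probability at most $n\varepsilon j/K\le\alpha$.

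If exactly one of the $N$ records is marked and it is public, then the input to $\mathcal F$ is a permutation of $A_1,\dots,A_K$, so the output excludes $c$. This event has probability
\[
|P|\,\varepsilon(1-\varepsilon)^{N-1}=(K\rho/j'+o(1))\alpha .
\]
Since $K\rho/j'>\lambda$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
Given $Z_P$, the agents miss independently with a common probability $p$, so the miscoverage is $\Ev B(p)$. By definition, $B(p)\le\kappa p$. Markov's inequality applied to the number of pairs of agents that both miss gives $B(p)\le\Lambda p^2$. With $t=t(\rho)$, it follows that
\[
B(p)\le\big((p-t)_++\min\{p,t\}\big)\min\{\kappa,\Lambda p\}\le\kappa(p-t)_++\Lambda tp .
\]
Taking expectations and applying Lemma~\ref{lem:key} proves the upper bound.

For the lower bound, note that $B(p)/p\to0$ as $p\to0$, so the maximum defining $\kappa$ is attained at some $p^*>0$. Let $\alpha\le p^*$. Mark the records so that each agent holds a marked record with probability $\alpha/p^*$. On that event the agent misses with probability $p^*$, using its seed, and otherwise it does not miss. Some public record is marked with probability $1-(1-\alpha/p^*)^\rho\ge\rho\alpha/p^*$, and the vote then misses with probability $B(p^*)=\kappa p^*$.
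\end{proof}

\end{document}
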